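# The best condition number attainable by canonical perturbations in convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The pseudo-distance in Zolezzi's condition number theorem vanishes between a convex program and its canonical perturbations. We determine, in the worst case, how small the condition number can be made by such a perturbation of size $\delta$. The problems have $n$ variables and $1\le q\le n$ constraints. Their data have Lipschitz gradients and are $C^2$ on an open set of full measure, and their minimizers and multipliers range in balls of radius $R$. In units of $R/\delta$, the answer is of order $n^{3/2}/\ln(1+n/q)$ in the $l_1$ norm used by Zolezzi, and of order $n/\ln(1+n/q)$ in the Euclidean norm. In the latter case the leading constant is $1$ as $n/q\to\infty$, whereas without constraints the answer is exactly $1$ in every dimension. The lower bounds come from problems with affine constraints, all of whose perturbations of size $\delta$ have a large condition number. With one constraint, the Euclidean order is attained by $C^\infty$ data.

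**Keywords** Convex programming · Condition number · Canonical perturbations · Laminates

**Mathematics Subject Classification** 90C31 · 90C25

## 1 Introduction

Let $Q$ be a convex program in $n$ variables with objective $f$ and constraints $g_j(x)\le0$, $j=1,\dots,q$. For $p=(a,b)$, its canonical perturbation $Q(p)$ asks to minimize $f(x)-a^Tx$ subject to
$$g_1(x)\le b_1,\dots,g_q(x)\le b_q .$$
Zolezzi [11] defines the condition number of $Q$ as the Lipschitz modulus at $p=0$ of the primal-dual solution of $Q(p)$. Extending [10], he compares its reciprocal with the distance of $Q$ to ill-conditioning, measured through Kojima functions. His upper bound for that distance rests on the estimate
$$\operatorname{cond}Q\le (2+L)/\alpha ,\tag{1}$$
see [11, (22)]. Here $L$ is the Lipschitz constant of the constraints. The number $\alpha$ measures the nonsingularity of a generalized Jacobian at the solution, and is the only constant of the theorem that is not a bound on the size of the data.

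The pseudo-distance of [11] vanishes exactly between a problem and its canonical perturbations, up to additive constants in the objective. Thus $Q$ can be replaced by any $Q(p)$ without changing its distance to ill-conditioning. Can a small $p$ be chosen so that (1) improves to a bound free of $\alpha$, and what is the best such bound?

Without constraints the answer has the reciprocal form of the Eckart–Young theorem. If the minimizers stay in a ball of radius $R$, tilts of size less than $\delta$ bring the Euclidean condition number down to $R/\delta$, in every dimension. We show that a single affine constraint changes this to $(1+o(1))(n/\ln n)R/\delta$. More generally, under the assumptions of Sect. 2 we find the exact order for all $1\le q\le n$, both in the Euclidean norm and in the norm of [11]. The main point is the lower bound, which requires a problem whose condition number is large at every admissible $p$.

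The sequels [12,13] extend the estimates of [11] to nonconvex problems and to general perturbations. They, and the radius theorems of [4,5], concern how far one must move to lose good behavior. In the opposite direction, Spingarn and Rockafellar [9] proved that almost every canonical perturbation of a sufficiently smooth problem is nondegenerate, without a bound on the modulus. Smoothed analysis gives bounds for Renegar's condition number when the constraint matrix is also perturbed [6]. We know of no earlier determination of the quantity studied here.

Several tools are classical. Our upper bound uses the argument of [9], a contact estimate in the style of Jensen's lemma [3, Lemma A.3], and the divergence structure of Jacobian minors (compare [1]). The unconstrained case follows from the contact estimate. The lower bound uses partial conjugation [8] and the realization of laminates by Hessians [2,7]. Its new ingredient is a splitting rule which shows that two contact estimates can be saturated by disjoint sets.

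The setting is fixed in Sect. 2 and illustrated in Sect. 3. The results are stated in Sects. 4 and 5, and proved in Sect. 6.

## 2 Problem statement and assumptions

Fix $r\in\{1,2\}$ and let $|\cdot|$ be the $l_r$ norm on every coordinate space. The choice in [11] is $r=1$. We write $\|\cdot\|$ for the Euclidean norm and $\|M\|_r$ for the $l_r$ operator norm. A symmetric matrix of order $N$ satisfies
$$\|M\|_2\le\|M\|_1\le\sqrt N\,\|M\|_2.\tag{2}$$

Let $B\subset\mathbb R^n$ be an open ball for $|\cdot|$, and let $f,g_1,\dots,g_q:B\to\mathbb R$, where $q\ge0$. An *optimal solution* of $Q(p)$ is a pair $(x,u)$ consisting of a minimizer and a Kuhn–Tucker multiplier. If it is unique, we call it $s(p)$. When $s$ is defined near $p$ we set
$$\operatorname{cond}Q(p)=\limsup_{p',p''\to p}\frac{|s(p'')-s(p')|}{|p''-p'|},$$
and otherwise $\operatorname{cond}Q(p)=+\infty$. This function of $p$ is upper semicontinuous. The problem $Q(p)$ is *well-conditioned* if its condition number is finite.

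Given $R,\delta>0$, put $\Omega=\{(a,b):|a|<\delta,\ |b|<\delta\}$. Our assumptions are the following.

- **(A1)** The functions $f,g_1,\dots,g_q$ are convex and have Lipschitz gradients on $B$.
- **(A2)** Some $x_0\in B$ satisfies $g_j(x_0)<-\delta$ for all $j$.
- **(A3)** The radius of $B$ is at most $R$. Every $Q(p)$, $p\in\Omega$, has an optimal solution, and all the multipliers lie in one closed ball of radius $R$.
- **(A4)** The data are $C^2$ on an open subset of $B$ of full measure.

The quantity to be determined is
$$\kappa_r(n,q)=\sup\ \frac{\delta}{R}\,\inf_{p\in\Omega}\operatorname{cond}Q(p),$$
where the supremum is over all $R,\delta,Q$ fulfilling (A1)–(A4).

**Remarks** (1) Conditions (A1) and (A2) come from [11], whose Proposition 1 bounds the multipliers by first order data. We do not assume uniqueness of solutions. Condition (A4) covers $C^2$ and piecewise quadratic data.

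(2) Adding the constant constraint function $-2\delta$ does not lower any condition number. Hence $\kappa_r(n,q)$ is nondecreasing in $q$. The function $\|x\|^2/2$ on the unit ball shows that $\kappa_r(n,q)\ge1$.

## 3 Examples

(1) *The condition number varies among problems at distance zero.* Let $B=(-2,2)$, $f(x)=x^4/4-x$ and $g_1(x)=x-3$. The minimizer is $(1+a)^{1/3}$ and the multiplier is $0$. Thus $\operatorname{cond}Q=1/3$, while $Q(-1,0)$ is ill-conditioned. In particular, Theorem 2 and Corollary 1 of [11] need a normalization, such as requiring the two Kojima functions to vanish at the same point. We do not use those results.

(2) *Condition (A4) cannot simply be dropped.* Let $E\subset\mathbb R$ and its complement both have positive measure in every interval. Take $B=(-1,1)$, $q=0$, $f'(0)=0$, and let $f''$ be the indicator function of $E$. Then $f'$ is Lipschitz and strictly increasing, but its inverse is Lipschitz on no interval. Every small perturbation is ill-conditioned.

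(3) *The mechanism of the lower bound.* As we shall see, $s$ is the gradient of a convex-concave function $V(a,b)$. Consider
$$V(a,b)=\tfrac12(a^2-b^2)+\psi(a+b),$$
where $\psi$ is periodic and $\psi''=\pm1$ on alternating short intervals. The gradient is close to $(a,-b)$, but $(V_{aa},-V_{bb})$ equals $(2,0)$ or $(0,2)$ almost everywhere. Each partial second derivative is small on half of the space, yet the two are never small together. We shall iterate this exchange of curvature between the primal and the dual variables.

## 4 Main results

The first theorem replaces (1) by a bound without any nonsingularity hypothesis, at the price of a canonical perturbation.

**Theorem 1** *We have $\kappa_2(n,0)=1$ and $\kappa_1(n,0)\le\sqrt n$. For $q\ge1$,*
$$\kappa_2(n,q)\le\frac{8n}{\ln(1+n/q)},\qquad \kappa_1(n,q)\le\frac{8n\sqrt{n+q}}{\ln(1+n/q)}.$$
*Moreover $\kappa_2(n,q)\le(1+o(1))\,n/\ln(n/q)$ as $n/q\to\infty$.*

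The second theorem limits every improvement of this kind.

**Theorem 2** *There is an absolute constant $c>0$ such that, for $1\le q\le n/2$,*
$$\kappa_2(n,q)\ge\frac{n-q}{\ln(n/q)},\qquad\kappa_1(n,q)\ge\frac{c\,n^{3/2}}{\ln(n/q)}.$$
*These bounds hold even if the supremum is restricted to problems with affine constraints for which every $Q(p)$, $p\in\Omega$, is well-conditioned.*

Together they give the following.

**Corollary 1** *There is an absolute constant $c'>0$ such that, for $1\le q\le n$,*
$$\frac{n}{4\ln(1+n/q)}\le\kappa_2(n,q)\le\frac{8n}{\ln(1+n/q)},$$
$$\frac{c'\,n^{3/2}}{\ln(1+n/q)}\le\kappa_1(n,q)\le\frac{12\,n^{3/2}}{\ln(1+n/q)}.$$
*Furthermore $\kappa_2(n,q)\sim n/\ln(n/q)$ as $n/q\to\infty$.*

**Remarks** (1) Every majorant of the condition number, including the right-hand side of (1), inherits the lower bound of Theorem 2 at all $p\in\Omega$.

(2) The bounds involve the problem only through $R$, $\delta$, $n$ and $q$. We claim no uniform bound on the Lipschitz constants of $\nabla f$ and $g$ in the examples. We also do not determine the order of $\kappa_r(n,q)$ for $q>n$.

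## 5 Extension to smooth data

The objective functions constructed for Theorem 2 have Hessians that are discontinuous on a null set. The growth with the dimension does not depend on this.

**Theorem 3** *Let $r=2$ and let $n$ be sufficiently large. There is a problem fulfilling (A1)–(A4), with a $C^\infty$ objective and one affine constraint, such that*
$$\frac{n}{20\ln n}\,\frac R\delta\le\operatorname{cond}Q(p)<+\infty\qquad\text{for every }p\in\Omega .$$

After adding inactive constraints, we see that the Euclidean order in Corollary 1 is sharp for $C^\infty$ data whenever $1\le q\le n^\theta$, with $\theta<1$ fixed. We do not know whether this remains true for $q$ comparable to $n$.

## 6 Auxiliary results and proofs

For a function $V(a,b)$ we always write
$$D^2V=\begin{pmatrix}P&W\\W^T&-S\end{pmatrix}.$$
We use the same letters for the blocks of any symmetric matrix of this size.

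**Lemma 1** *Assume (A1), (A3) and (A4), and let $-V(p)$ be the optimal value of $Q(p)$. If $(x,u)$ is an optimal solution of $Q(a,b)$, then $x$ is a subgradient of $V(\cdot,b)$ at $a$, and $u$ is a supergradient of $V(a,\cdot)$ at $b$. In particular $V$ is convex-concave on $\Omega$. On an open subset of full measure, $V$ is $C^2$, $s=\nabla V$ and $\operatorname{cond}Q(p)=\|D^2V(p)\|_r$.*

*Proof* The point $x$ is feasible for $Q(a',b)$, so $V(a',b)\ge V(a,b)+x^T(a'-a)$. It also minimizes $f-a^T(\cdot)+u^Tg$, and $u^T(g(x)-b)=0$. Hence $V(a,b')\le V(a,b)+u^T(b'-b)$.

Consider the Kojima function
$$K(x,y)=\Big(\nabla f(x)+\sum_j y_j^+\nabla g_j(x),\ g(x)-y^-\Big),$$
where $y_j^+=\max\{y_j,0\}$ and $y_j^-=\min\{y_j,0\}$. By the Kuhn–Tucker conditions, $(x,y)\mapsto(x,y^+)$ maps $K^{-1}(p)$ homeomorphically onto the set of optimal solutions of $Q(p)$. The inverse is given by $y=u+g(x)-b$.

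The map $K$ is locally Lipschitz. It is $C^1$ on an open set of full measure on which no $y_j$ vanishes. The image of the complement of this set is null, and by Sard's theorem so is the set of critical values. At every other $p\in\Omega$, the inverse function theorem gives a local $C^1$ branch of isolated optimal solutions. Each solution set is convex, being the set of saddle points of a convex-concave Lagrangian. It therefore reduces to the point on the branch. The remaining assertions follow. □

Let $A\subset\mathbb R^n$ and $A'\subset\mathbb R^q$ be the closed unit balls of $|\cdot|$. Let $s_0$ be the pair formed by the centers of the two balls in (A3). Replace $V(p)$ by $(V(\delta p)-\delta s_0^Tp)/(\delta R)$, which multiplies the Hessian by $\delta/R$. The new function is defined on the interior of $A\times A'$, and has at every point a subgradient in $A$ and a supergradient in $A'$. Lemmas 2 and 3 refer to this function. Fractions and means are taken with respect to volume on $A\times A'$.

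**Lemma 2** *For $t>1$, the fraction of points where $\|P\|_2\le t$ is at least $(1-1/t)^n$. The fraction where $\|S\|_2\le t$ is at least $(1-1/t)^q$.*

*Proof* By symmetry and Fubini's theorem it suffices to treat $\varphi=V(\cdot,b)$, for a value of $b$ such that $V$ is $C^2$ near $(a,b)$ for almost every $a$. Extend $\varphi$ to $\mathbb R^n$ as the supremum of its affine minorants with slopes in $A$. All subgradients of the extension belong to $A$.

Let $\Gamma$ be the set of maximizers of $\varphi(w)-t\|w-c\|^2/2$ as $c$ ranges over $(1-1/t)A$. At such a maximizer $a$, the only subgradient of $\varphi$ is $t(a-c)$. Hence $c$ is determined by $a$, and $a\in c+A/t\subset A$. The set $\Gamma$ is compact, and $0\preceq P\preceq tI$ almost everywhere on it.

Put $\Psi=t\|\cdot\|^2/2-\varphi$. For $a_1,a_2\in\Gamma$ with centers $c_1,c_2$, maximality and convexity give, for all $w$,
$$\Psi(a_1)+tc_1^T(w-a_1)\le\Psi(w)\le\Psi(a_2)+tc_2^T(w-a_2)+\tfrac t2\|w-a_2\|^2 .$$
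Take $w=a_2+c_1-c_2$, and add the inequality obtained by exchanging the indices. The result is
$$\|c_1-c_2\|^2\le(c_1-c_2)^T(a_1-a_2).$$
Thus $a\mapsto c$ is a nonexpansive map of $\Gamma$ onto $(1-1/t)A$. Such a map does not increase volume. □

**Lemma 3** *The mean of $\sum_{i,j}W_{ij}^2$ is at most $3nq$.*

*Proof* First suppose that $V$ is smooth near $A\times A'$. Let $\nu,\nu'$ be the outer normals of $A,A'$. Integration by parts in $a$ and then in $b$ gives
$$\int_{A\times A'}\sum W_{ij}^2=\int_{\partial A\times\partial A'}\partial_\nu V\,\partial_{\nu'}V-\int_{\partial A\times A'}\partial_\nu V\,\Delta_bV-\int_{A\times\partial A'}\partial_{\nu'}V\,\Delta_aV+\int_{A\times A'}\Delta_aV\,\Delta_bV .$$
The last term is nonpositive. Since $\nabla_aV\in A=-A$, we have $|\partial_\nu V|\le a^T\nu$ on $\partial A$. Also $\int_{\partial A}a^T\nu=n\operatorname{vol}A$. Consequently, for each $b$,
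$$\int_A|\Delta_aV|=\int_A\Delta_aV\le n\operatorname{vol}A .$$
The corresponding bounds hold in the variable $b$. Each of the first three terms is therefore at most $nq\operatorname{vol}(A\times A')$.

In general, apply this computation to mollifications of $V$ on $\rho(A\times A')$, with $\rho<1$. The mean there is at most $3nq/\rho^2$. The Hessians converge on the open set where $V$ is $C^2$. Use Fatou's lemma and let $\rho\to1$. □

**Proof of Theorem 1** For $q=0$, Lemma 2 gives $\|D^2V\|_2\le t$ on a set of positive measure, for each $t>1$. The claims follow from Lemma 1, (2) and Remark (2) of Sect. 2.

Let $q\ge1$, $t>1$ and $\omega>0$. By Lemmas 2 and 3 and Markov's inequality, the conditions
$$\|P\|_2\le t,\qquad\|S\|_2\le t,\qquad\|W\|_2\le\omega$$
hold simultaneously on a fraction at least
$$(1-1/t)^n+(1-1/t)^q-1-\frac{3nq}{\omega^2}\ \ge\ (1-1/t)^n-\frac qt-\frac{3nq}{\omega^2}.\tag{3}$$
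At these points $\|D^2V\|_2\le t+\omega$.

Put $\beta=n/q$ and $\lambda=\ln(1+\beta)$, and choose $t=\omega=4n/\lambda$. Then $t\ge4$, so $(1-1/t)^n\ge e^{-\lambda/2}$. After multiplication by $\beta=e^\lambda-1$, the right-hand side of (3) is at least
$$2\sinh\frac\lambda2-\frac\lambda4-\frac{3\lambda^2}{16}\ \ge\ \lambda\Big(\frac34-\frac{3\lambda}{16}+\frac{\lambda^2}{24}\Big)>0 .$$
This proves the bound for $r=2$. The bound for $r=1$ follows from (2).

Finally fix $\theta\in(0,1)$, and take $t=n/(\theta\ln\beta)$ and $\omega=(1-\theta)t$. As $\beta\to\infty$ we have $t\to\infty$ and $(1-1/t)^n=\beta^{-\theta+o(1)}$. The two terms subtracted in (3) are $O(\beta^{-1}\ln^2\beta)$. Hence $\kappa_2(n,q)\le(2-\theta)n/(\theta\ln\beta)$ for large $\beta$. Let $\theta\to1$. □

We turn to the examples. From now on $1\le q<n$ and $d=n-q$, and $V$ denotes a function on $\mathbb R^d\times\mathbb R^q$. Put
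$$V_0(a,b)=\tfrac12(\|a\|^2-\|b\|^2),\qquad D=\{(a,b):|a|\le1,\ |b|\le1\}.$$
The next lemma converts $V$ into a convex program.

**Lemma 4** *Let $V$ have a Lipschitz gradient and be $C^\infty$ on an open set $G$ of full measure. Suppose that $V$ is concave in $b$ and strongly convex in $a$, uniformly in $b$. Suppose also that $|\nabla_aV|,|\nabla_bV|\le1+\varepsilon$ on $D$, where $0<\varepsilon<1/2$, and that*
$$\max\{\|P\|_r,\|S\|_r\}\ge\Lambda\quad\text{on }G\cap D.$$
*Then some problem with $n$ variables and $q$ affine constraints fulfills (A1)–(A4) with $\delta=1$ and $R=1+2\varepsilon$, and has $\Lambda\le\operatorname{cond}Q(p)<+\infty$ on $\Omega$. Its objective is $C^\infty$ if $V$ is.*

*Proof* Define
$$F(\xi,z)=\max_{a}\,[a^T\xi-V(a,z)].$$
This is a supremum of convex functions of $(\xi,z)$, hence convex. By strong convexity, $\Phi(a,z)=(\nabla_aV(a,z),z)$ is a bi-Lipschitz bijection of $\mathbb R^n$. The vector $(a,-\nabla_bV(a,z))$ is a subgradient of $F$ at $\Phi(a,z)$, and depends continuously on that point. It is therefore the gradient. Thus $\nabla F$ is Lipschitz, and $F$ is $C^\infty$ on the open set $\Phi(G)$, which has full measure.

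Let $\eta=\varepsilon/(2q)$ and $\mathbf 1=(1,\dots,1)^T\in\mathbb R^q$. On the ball of radius $1+2\varepsilon$ centered at $0$, write $x=(\xi,\zeta)$ and set
$$f(x)=F(\xi,\zeta/\eta)-3\,\mathbf 1^T\zeta/\eta,\qquad g(x)=\zeta/\eta .$$
The point $(0,-2\eta\mathbf 1)$ satisfies (A2). For $p=(a',a'',b)\in\Omega$, with $a'\in\mathbb R^d$, the Kuhn–Tucker conditions are solved by
$$\xi=\nabla_aV(a',b),\qquad\zeta=\eta b,\qquad u=3\,\mathbf 1+\nabla_bV(a',b)+\eta a''.\tag{4}$$
Both $|x|$ and $|u-3\,\mathbf 1|$ are less than $1+2\varepsilon$. In particular all $u_j$ are positive. Hence every minimizer has $\zeta=\eta b$, and stationarity then determines $\xi$ and $u$. So (4) is the only optimal solution, and it is Lipschitz in $p$.

If $(a',b)\in G$, the matrices $P$ and $-S$ are diagonal blocks of the Jacobian of (4). Thus $\operatorname{cond}Q(p)\ge\Lambda$ on a dense subset of $\Omega$. By upper semicontinuity this holds on all of $\Omega$. □

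A *splitting tree* is a finite binary tree of symmetric matrices with root $D^2V_0$, such that each internal node lies strictly between its two children, whose difference has rank one. Let $\mathcal T$ be the union of the segments joining siblings.

The function (6) below is modeled on the two fractions in Lemma 2. Its conservation prevents both diagonal blocks from ending up small.

**Lemma 5** *Let $v_1,\dots,v_k\in\mathbb R^d$ and $v'_1,\dots,v'_l\in\mathbb R^q$ be orthonormal systems. Let $t,t'>1$ satisfy*
$$(1-1/t)^k+(1-1/t')^l\le1.\tag{5}$$
*There is a splitting tree in which every node has*
$$P=I+\sum_i(x_i-1)v_iv_i^T,\qquad S=I+\sum_j(y_j-1)v'_jv_j'^{\,T},$$
*with $x\in[0,t]^k$ and $y\in[0,t']^l$, and in which every leaf has some $x_i=t$ or some $y_j=t'$.*

*Proof* We maintain the inequality $\Pi(x,y)\le1$, where
$$\Pi(x,y)=\prod_i(1-x_i/t)+\prod_j(1-y_j/t').\tag{6}$$
At the root all coordinates equal $1$, and this inequality is (5).

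Consider a node $M$ with all $x_i<t$ and all $y_j<t'$. Both products are positive, so both are less than $1$. Hence there are $i,j$ with $0<x_i<t$ and $0<y_j<t'$. Write
$$\Pi=\pi(1-x_i/t)+\pi'(1-y_j/t'),$$
where $\pi,\pi'>0$ are the products of the remaining factors. Put
$$\xi=\big(\sqrt{t/\pi}\;v_i,\ \sqrt{t'/\pi'}\;v'_j\big).$$
Passing from $M$ to $M+\sigma\xi\xi^T$ replaces $x_i$ by $x_i+\sigma t/\pi$ and $y_j$ by $y_j-\sigma t'/\pi'$. The other coordinates are unchanged, and so is $\Pi$.

Move $\sigma$ in each direction until $(x_i,y_j)$ reaches the boundary of $[0,t]\times[0,t']$. The two resulting matrices are the children of $M$. In each child at least one more coordinate is at an endpoint of its range, and such coordinates never move again. Every branch therefore ends after at most $k+l$ steps. □

The following realization lemma is standard in convex integration [2,7]. We prove the form we need.

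**Lemma 6** *Given a splitting tree, an open cube $U\supset D$ and $\varepsilon>0$, there is a function $V$ with Lipschitz gradient such that $\|\nabla V-\nabla V_0\|\le\varepsilon$. It is $C^\infty$ on an open set $G$ of full measure. In the norm $\|\cdot\|_2$, its Hessian is within $\varepsilon$ of $\mathcal T$ on $G$, and within $\varepsilon$ of a leaf on $G\cap U$.*

*Proof* Let $M\in\mathcal T$, let $C$ be an open cube and let $\sigma>0$. We first find $w\in C_c^\infty(C)$, with $C^1$ norm less than $\sigma$, such that:

- $M+D^2w$ is everywhere within $\sigma$ of $\mathcal T$;
- $M+D^2w$ equals a leaf on an open set occupying a fraction at least $1-\sigma$ of $C$.

Write $M=\theta M_1+(1-\theta)M_2$, where $M_1,M_2$ are siblings and $M_1-M_2=\xi\xi^T$. Choose a smooth periodic $\psi$ with $-\theta\le\psi''\le1-\theta$, such that $\psi''$ takes one of its two extreme values outside finitely many intervals per period, of small total length. Choose $\chi\in C_c^\infty(C)$ with $0\le\chi\le1$, equal to $1$ on most of $C$. The function
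$$\lambda^2\chi(p)\,\psi(\xi^Tp/\lambda)$$
has $C^1$ norm $O(\lambda)$ and Hessian $\chi\psi''\xi\xi^T+O(\lambda)$. For small $\lambda$, adding this Hessian to $M$ gives a matrix close to the segment $[M_1,M_2]$. The sum equals $M_1$ or $M_2$ on open sets filling most of $C$. Fill most of those sets with finitely many disjoint cubes, and repeat the operation down the tree. This yields $w$.

We now construct smooth functions $V_k$, starting from $V_0$, and increasing finite unions $G_k\subset U$ of open cubes, starting from the empty set. We require that $D^2V_k$ have distance less than $\varepsilon$ from $\mathcal T$ everywhere, and distance less than $\varepsilon$ from the leaves on $G_k$.

Given $V_k$, fill most of $U\setminus\overline{G_k}$ with finitely many disjoint small cubes. By compactness and uniform continuity, we can arrange that on each cube $D^2V_k$ stays in a ball of radius less than $\varepsilon$ about some $M\in\mathcal T$. Add to $V_k$ the corresponding functions $w$, with $\sigma$ small enough. We obtain $V_{k+1}$ and $G_{k+1}$ with the required properties, and with
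$$V_{k+1}=V_k\ \text{ on }G_k,\qquad \|V_{k+1}-V_k\|_{C^1}\le2^{-k-1}\varepsilon,\qquad \operatorname{vol}(U\setminus G_{k+1})\le\tfrac12\operatorname{vol}(U\setminus G_k).$$
The Hessians are uniformly bounded, so the limit $V$ has a Lipschitz gradient. It equals $V_k$ on $G_k$ and $V_0$ outside $U$. Take for $G$ the union of the sets $G_k$ and the exterior of $U$. □

**Proof of Theorem 2** Suppose that every leaf of a tree from Lemma 5 satisfies $\max\{\|P\|_r,\|S\|_r\}\ge\Lambda$. Take $V$ from Lemma 6. On $\mathcal T$ we have $P,S\succeq0$. Hence $V+2\varepsilon V_0$ has $P,S\succeq\varepsilon I$ almost everywhere. Since its gradient is Lipschitz, it is uniformly strongly convex in $a$ and concave in $b$.

Lemma 4 applies to this function with $O(\varepsilon)$ in place of $\varepsilon$ and $\Lambda-O(\varepsilon)$ in place of $\Lambda$. Letting $\varepsilon\to0$ with $n$ fixed gives $\kappa_r(n,q)\ge\Lambda$. It remains to choose the tree. Put $\beta=n/q\ge2$.

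*The case $r=2$.* Use the coordinate bases, so that $k=d$ and $l=q$, and take
$$t=t'=d/\ln\beta>1.$$
With $z=d/q=\beta-1\ge1$ we have
$$z\ln(1+1/z)\le\ln(1+z).$$
Indeed, equality holds at $z=1$, and the derivative of the left side is at most $1/(z(1+z))\le1/(1+z)$. Consequently
$$(1-1/t)^d+(1-1/t)^q\le e^{-d/t}+e^{-q/t}\le\frac1{1+z}+\frac z{1+z}=1 .$$
So (5) holds, and $\Lambda=t$ is admissible.

*The case $r=1$.* In every $\mathbb R^N$ there is an orthonormal system $v_1,\dots,v_k$, with $k\ge N/3$, such that
$$\Big\|\sum_i c_iv_iv_i^T\Big\|_1\ge\frac{\sqrt N}5\max_i|c_i|\qquad\text{for all real }c_i.\tag{7}$$
This is clear for $N=1$. Otherwise let $k=\lfloor N/2\rfloor$, and let $h_1,\dots,h_k$ be the columns of the orthogonal matrix with entries
$$k^{-1/2}\big(\cos(2\pi ij/k)+\sin(2\pi ij/k)\big).$$
These entries have modulus at most $\sqrt{2/k}$, so each $h_i$ has $l_1$ norm at least $\sqrt{k/2}$. Put $v_i=(e_i,h_i)/\sqrt2$, followed by a zero if $N$ is odd. The $i$th column of the matrix in (7) is $c_iv_i/\sqrt2$. Its $l_1$ norm is at least $|c_i|\sqrt{k/8}$, which proves (7).

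Use such systems in $\mathbb R^d$ and $\mathbb R^q$. Then $k\ge n/6$ and $l\ge q/3$. Take
$$t=\frac n{12\ln\beta},\qquad t'=t\sqrt\beta .$$
Bounded values of $n$ are covered by Remark (2) of Sect. 2, after decreasing $c$. We may therefore assume $t\ge20$. We have $k/t\ge2\ln\beta$ and $l/t'\ge2\beta^{-3/2}$. Since $e^{-2x}\le1-x$ on $[0,1/2]$, the left side of (5) is at most
$$\beta^{-2}+1-\beta^{-3/2}\le1 .$$
By (7), every leaf satisfies
$$\|P\|_1\ge(t-1)\frac{\sqrt d}5-1\qquad\text{or}\qquad\|S\|_1\ge(t'-1)\frac{\sqrt q}5-1 .$$
Both right-hand sides are at least $(t-1)\sqrt n/8-1\ge t\sqrt n/16$. This gives the second bound. □

**Proof of Corollary 1** For $q\le n/2$, combine Theorems 1 and 2. The upper bounds hold for all $q\le n$ by Theorem 1. For $n/2<q\le n$ and $n\ge2$, use monotonicity in $q$ and apply Theorem 2 with $q'=\lfloor n/2\rfloor$. Here $n/q'\le3$ and $\ln(1+n/q)\ge\ln2$, and $1/(2\ln3)>1/(4\ln2)$. For $n=1$, use $\kappa_r\ge1$. □

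**Proof of Theorem 3** Mollifying the previous examples is not enough, since the Hessian could be small in the transition layers. We let the oscillations continue across these layers, and treat the intersections of two layers separately.

Let $q=1$, $d=n-1$, $\varepsilon=1/20$ and $T=n/(9\ln n)$. For large $n$ we have $T\ge1$ and $d\ge(8T+5)\ln T$. Define
$$y_k=\Big(1+\frac1{8T+4}\Big)^k,\qquad\eta_k=\Big(\frac{y_{k-1}}{4T+2}\Big)^{1/2}.$$
Then $y_k=1+\frac12\sum_{j\le k}\eta_j^2$, the $\eta_k$ increase, and $y_d\ge e^{d/(8T+5)}\ge T$.

Let $\gamma=1/(2T+1)$. The $1$-periodic function equal to $T$ on $(0,\gamma)$ and to $-1/2$ on $(\gamma,1)$ has mean zero. Let $h$ be its convolution with an even smooth probability density supported in $(-\rho,\rho)$. The number $\rho<\gamma/2$ will be chosen last. We have:

- $-1/2\le h\le T$ everywhere;
- $h\ge T/2-1/4$ on $(0,\gamma)+\mathbb Z$;
- $h=-1/2$ at distance at least $\rho$ from that set.

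There is a periodic $\psi$ with $\psi''=h$ and $|\psi|,|\psi'|\le T$. These bounds do not depend on $\rho$.

*Construction.* Let $Z_0=D$. All the cutoff functions $\chi_k$ below are smooth and compactly supported, with values in $[0,1]$. Choose $\chi_1$ equal to $1$ near $Z_0$. For $k=1,\dots,d$, suppose that $Z_{k-1}\subset D$ is compact and $\chi_k=1$ near it. Put
$$\xi_k=(e_k,\eta_k),\qquad w_k(p)=\lambda_k^2\chi_k(p)\,\psi(\xi_k^Tp/\lambda_k),\qquad h_k(p)=h(\xi_k^Tp/\lambda_k).$$
Choose $\lambda_k>0$ so small that, for every $\rho$,
$$\|\nabla w_k\|\le\frac\varepsilon{2d},\qquad\|D^2w_k-\chi_kh_k\xi_k\xi_k^T\|_2\le\frac\varepsilon d.$$
Let $\Sigma_k=\{p:\xi_k^Tp/\lambda_k\in(0,\gamma)+\mathbb Z\}$, an open union of slabs.

For $j<k$, the set $D\cap\partial\Sigma_j\cap\partial\Sigma_k$ lies in finitely many hyperplanes of the form $\eta_ka_j-\eta_ja_k=\text{const}$. These equations do not involve $b$. Write each of them as $\nu^Ta=c$ with $\|\nu\|=1$, and let $\varphi_k(a)$ be the sum of the corresponding convex functions
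$$\sigma\big(\tau^2+(\nu^Ta-c)^2\big)^{1/2}.$$
Choose $\sigma$ and then $\tau$ small. We obtain $\|\nabla\varphi_k\|\le\varepsilon/(2d)$, and all these hyperplanes lie in the open set
$$O_k=\{(a,b):\|D^2\varphi_k(a)\|_2>T\}.$$

Set $Z_k=Z_{k-1}\setminus(\Sigma_k\cup O_k)$. A point of this compact set belongs to none of $\Sigma_1,\dots,\Sigma_k$, and to at most one of their boundaries. We can therefore choose $\chi_{k+1}$ equal to $1$ near $Z_k$, with support in the interior of $\{\chi_k=1\}$ and disjoint from every $\overline{\Sigma_i}\cap\overline{\Sigma_j}$, $i<j\le k$.

None of these choices depends on $\rho$. By compactness we can now fix $\rho$ so that, for every $k\le d$,
$$\text{at each point of }\operatorname{supp}\chi_{k+1},\text{ at most one of }h_1,\dots,h_k\text{ differs from }-1/2.\tag{8}$$
Define
$$V=V_0+\sum_{k=1}^d(w_k+\varphi_k).$$
This function is $C^\infty$, has a bounded Hessian, and satisfies $\|\nabla V-\nabla V_0\|\le\varepsilon$.

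*Convexity and concavity.* The estimate for $D^2w_k$ gives
$$P\succeq(1-\varepsilon)I+\operatorname{diag}(\chi_kh_k)+\sum_kD^2\varphi_k,\qquad S\ge1-\varepsilon-\sum_k\chi_kh_k\eta_k^2.\tag{9}$$
In particular $P\succeq I/4$. If $\chi_1,\dots,\chi_d$ all vanish at $p$, then $S\ge1-\varepsilon$. Otherwise let $k\le d$ be the largest index with $\chi_k(p)>0$. The earlier cutoffs equal $1$ at $p$, so (8) and (9) give
$$S\ge y_{k-1}-(T+\tfrac12)\eta_k^2-T\eta_k^2-\varepsilon\ge\tfrac12y_{k-1}-\varepsilon>0 .$$

*Size of the Hessian.* Let $p\in D$. If $p\in Z_d$, all the cutoffs equal $1$ at $p$. By (8) and (9),
$$S\ge y_d-(T+\tfrac12)\eta_d^2-\varepsilon\ge\tfrac34y_d-\varepsilon\ge T/2 .$$
Otherwise $p\in Z_{k-1}\setminus Z_k$ for some $k$, and $\chi_k(p)=1$. If $p\in\Sigma_k$, then (9) gives $P_{kk}\ge1-\varepsilon+T/2-1/4\ge T/2$. If $p\in O_k$, then $P\succeq D^2\varphi_k$, so $\|P\|_2>T$.

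Thus $\max\{\|P\|_2,\|S\|_2\}\ge T/2$ throughout $D$. Lemma 4 provides a problem with $C^\infty$ objective, $\delta=1$ and $R=1.1$, such that on $\Omega$
$$+\infty>\operatorname{cond}Q(p)\ge\frac n{18\ln n}\ge\frac n{20\ln n}\,\frac R\delta .\qquad\square$$
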